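# A separation principle for elastic job scheduling with arbitrary unknown utilities

Claude

*Autonomous unpublished manuscript*

**Keywords:** Queueing networks; Job scheduling; Bandit learning; Feedback delay

## Abstract

We study $K$ schedulers that choose the sizes of arriving jobs and route them to $M$ servers. Arrivals and service are i.i.d. over time, bounded above and away from zero, and have unknown rates. A job's utility is unknown, is at most proportional to its size, and is observed only at completion. We assume neither concavity nor any other shape.

Suppose that class $k$ has a learning algorithm with a known regret bound $R_k\ge1$ when it runs alone for $T$ rounds and buys service at any fixed price. Using these algorithms as black boxes, we construct a policy whose regret is $O(\log^2T\sum_kR_k+M\sqrt T\log T)$ on every bipartite network. The policy gives non-preemptive priority to some sampling jobs, and its pricing and routing rules never see a utility value. For finite utility families, we show that the sum of the fixed-price minimax regrets is unavoidable on some network.

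We also determine what is lost without priority. Under first-come-first-served service we achieve regret $\tilde O\big(\sqrt{MT(M+\sum_kR_k)}\big)$, and a non-concave family shows that this is tight up to logarithmic factors. For a fixed number of classes that are learnable at rate $\sqrt T$, the worst-case regret is therefore $\tilde O(\sqrt T)$ with priority and $\tilde\Theta(T^{3/4})$ without it.

## 1. Introduction

Many computing jobs have no fixed size. Training a model or refining a numerical solution gives a better result when it receives more service, and the scheduler decides how much to give. It must often do so without knowing how the quality of the result depends on that decision.

Fu and Modiano [1] formulated this as the *elastic job scheduling* problem. For concave utilities they obtained regret $\tilde O(\sqrt T)$ by treating the sizes of all $K$ classes as one point in a $K$-dimensional convex bandit problem [2]. They pointed to two further goals. One was to use the separability of the objective to improve the poor dependence on $K$. The other was to equip other zeroth-order algorithms to handle unknown stochastic constraints.

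Both goals belong to a broader question. When utilities are known, network optimization decomposes: the network sets prices and each user responds to its own price [3,4]. Does *learning* decompose in the same way? If it does, an algorithm designed for one class in isolation can be used in any network, and each new kind of utility needs no new queueing analysis.

Two obstacles stand in the way. Queue-based prices move in response to the learner's own exploration, whereas a stochastic bandit algorithm needs a fixed objective. Feedback must also pass through queues shared with many other learners.

In this paper, we show that learning does decompose, provided that servers offer two priority levels. Our contributions are the following.

First, we convert any algorithm for fixed prices into one for adaptively chosen prices, losing a factor $O(\log T)$ in regret (Theorem 1). The conversion needs a bound on the algorithm's regret, and it observes only the job sizes that the algorithm proposes.

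Second, we prove the separation theorem (Theorem 2). Under the boundedness assumptions of Section 2, the regret is at most $O(\log^2T)$ times the sum of the classes' fixed-price regrets, plus $O(\sqrt T\log T)$ per server. The constants do not depend on $K$, $M$, the topology or the utility families. In the concave model of [1], this gives $\tilde O((K+M)\sqrt T)$. Theorem 4 shows that the sum over classes is necessary in the worst case over networks.

Third, we show that separation fails under first-come-first-served (FCFS) service, and we determine by how much (Theorems 3 and 5). For one class and one server, a fixed-price regret of $R$ becomes $\sqrt{RT}$ in the worst case over utility families, up to logarithmic factors and an additive $O(\sqrt T)$.

Section 2 gives the model, Section 3 a general bound on the regret, and Section 4 the fixed-price problem. Section 5 presents and analyzes the policy, and Section 6 contains the lower bounds. Section 7 discusses earlier work and Section 8 concludes.

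## 2. Model and problem formulation

### 2.1. System model

Time is slotted. There are $K$ job classes, each with its own scheduler, and $M$ servers. Class $k$ may use a nonempty set $S_k$ of servers. In slot $t$, $a_k(t)$ jobs of class $k$ arrive, and server $m$ offers $c_m(t)$ units of service. The vector of all arrivals and service is i.i.d. over time, with unknown means $\lambda_k$ and $\mu_m$. For a known constant $C\ge1$,

$$1\le a_k(t)\le C,\qquad 1/C\le c_m(t)\le C.$$

When a class-$k$ job arrives, its scheduler chooses a server in $S_k$ and a *configuration* $\alpha$ from a set $\mathcal A_k$. A configuration may be just a size, or it may include other settings of the job. It has a known size $x(\alpha)\in[0,1]$ and an unknown utility $f_k(\alpha)$ with

$$0\le f_k(\alpha)\le x(\alpha). \tag{1}$$

Each $\mathcal A_k$ contains a *null* configuration of size zero. Jobs of size zero complete on arrival.

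When the job completes, it earns $f_k(\alpha)$ and produces an observation with law $\nu_k(\alpha)$, drawn independently of everything else. The standard example is $f_k(\alpha)$ plus noise. We call $(f_k,\nu_k)$ the *instance* of class $k$. All spaces are standard Borel and all maps are measurable.

Queues start empty, and the workload at server $m$ evolves as

$$Q_m(t+1)=\big[Q_m(t)+(\text{work sent to }m\text{ in slot }t)-c_m(t)\big]^+ .$$

Service is non-preemptive, and queued jobs cannot be withdrawn. Under *FCFS*, a server takes jobs in order of arrival. Under *priority service*, schedulers may mark jobs, and a server that becomes free takes a marked job if one is waiting.

The model of [1] is the case in which a configuration is a size and $f_k$ is concave, non-decreasing and Lipschitz with $f_k(0)=0$. Condition (1) then holds after a change of units. The policy of [1] also uses priority service.

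### 2.2. Problem formulation

Fix a horizon $T\ge3$. Let $U(\pi,T)$ be the total utility of the jobs completed under policy $\pi$ by the end of slot $T$. A policy is *admissible* if its decisions use only what has been observed so far.

**Definition 1 (Regret [1]).**
$$\mathrm{Reg}(\pi,T)=\sup_{\pi^*}\mathbb E[U(\pi^*,T)]-\mathbb E[U(\pi,T)],$$
where $\pi^*$ ranges over all policies, including those that know the instances and the rates.

Constants in $O(\cdot)$ depend only on $C$ unless stated otherwise, and $\tilde O(\cdot)$ also hides powers of $\log T$.

## 3. General upper bound on the regret

Let $Z_k$ be the closed convex hull of $\{(f_k(\alpha),x(\alpha)):\alpha\in\mathcal A_k\}$. Consider the static problem

$$\mathcal P:\quad\max\sum_k\lambda_ku_k\quad\text{s.t.}\quad(u_k,y_k)\in Z_k,\quad\sum_mb_{km}=\lambda_ky_k,\quad\sum_kb_{km}\le\mu_m,$$

where $b_{km}\ge0$, and $b_{km}=0$ for $m\notin S_k$. Let $OPT$ be its value, and fix an optimal solution $(u_k^*,y_k^*,b_{km}^*)$. By (1), $u\le y$ on $Z_k$, so $OPT\le MC$.

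The next bound adapts Section 3 of [1] to our setting. Let $U^{\rm all}$ be the total utility of all jobs that arrive by slot $T$, whether or not they complete.

**Proposition 1.** *Every policy satisfies*
$$\mathrm{Reg}(\pi,T)\le T\cdot OPT-\mathbb E[U(\pi,T)]\le T\cdot OPT-\mathbb E[U^{\rm all}]+\sum_m\big(\mathbb E[Q_m(T+1)]+1\big).$$

**Proof.** Take any policy $\pi^*$. Let $N_k$ be the number of class-$k$ arrivals, and let $(U_k,Y_k)$ be the total utility and size of those that complete. Since $(0,0)\in Z_k$, we have $(U_k,Y_k)/N_k\in Z_k$. Averaging with weights $N_k/\mathbb E[N_k]$ gives $(\mathbb E U_k,\mathbb E Y_k)/(\lambda_kT)\in Z_k$.

Let $Tb_{km}$ be the expected total size of the class-$k$ jobs completed at server $m$. This yields a feasible point of $\mathcal P$ with value $\mathbb E[U(\pi^*,T)]/T$, which proves the first inequality.

Each server has at most one partly served job. The unfinished jobs at server $m$ therefore have total size at most $Q_m(T+1)+1$, and (1) gives the second inequality. □

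## 4. Preliminaries

We now describe the problem that a class faces in isolation, and omit the index $k$. For $q\in\mathbb R$, let

$$g(q)=\sup_\alpha\{f(\alpha)-qx(\alpha)\}.$$

This function is convex, with slopes in $[-1,0]$. The *gap* of $\alpha$ at price $q$ is $g(q)-f(\alpha)+qx(\alpha)\ge0$.

In the *fixed-price problem*, an algorithm is given $q\in[0,1]$. It then plays $n$ configurations, receiving each observation before its next choice. This is an ordinary stochastic bandit problem, with no queue, constraint or delay.

**Definition 2.** For $R\ge1$, an *$(n,R)$-learner* for a class consists of one algorithm for each $q\in[0,1]$. On the true instance of the class, each of these algorithms has expected total gap at most $R$ over $n$ rounds.

We write $R_k(n)$ for a known bound such that class $k$ has an $(n,R_k(n))$-learner. Gaps are non-negative, so we may take $R_k(n)\le R_k(T)$ for $n\le T$.

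Here are three examples in which observations are utilities plus bounded, zero-mean noise. Their constants also depend on the noise bound.

- **Concave utility of size.** The function $qx-f(x)$ is convex and $1$-Lipschitz under the assumptions of [1]. The one-dimensional algorithm of [2] gives $R(n)=\tilde O(\sqrt n)$.
- **Non-decreasing utility of size.** Rounding sizes up to multiples of $1/j$ loses at most $1/j$ per round. A finite-armed algorithm [8] has regret $\tilde O(\sqrt{jn})$ on this grid, so $R(n)=\tilde O(n^{2/3})$.
- **Concave utility of $j$ settings.** Suppose that $\mathcal A$ is a convex body in the unit ball of $\mathbb R^j$, $x$ is affine, $f$ is concave, and both are $O(1)$-Lipschitz. Then [2] gives $R(n)=\tilde O(\mathrm{poly}(j)\sqrt n)$.

## 5. The scheduling policy

Our policy has two components. *Adaptive Price Rounding* (APR) runs at each scheduler and turns a price into a configuration. *Join-the-Cheapest-Queue* (JCQ) supplies the price and selects the server. We describe them in Sections 5.1 and 5.2, analyze their combination in Section 5.3, and choose the parameters for each service discipline in Section 5.4.

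### 5.1. The optimization component

One could round prices to a grid and run one copy of the learner at each grid point. A coarse grid causes rounding error, however, and a fine grid requires too many copies. APR refines the grid only where the rounding error has already become comparable to the cost of another copy.

A *copy at price $q$* is an independent run of the learner's algorithm for $q$. It draws its next *proposal* once and keeps it until that proposal is executed. It then waits for the resulting observation. A copy is *available* if it is not waiting and has had fewer than $n$ proposals executed.

**Algorithm 1: Adaptive Price Rounding**

*Input:* an $(n,R)$-learner and an integer $d\ge1$.

*State:* a partition of $[0,1)$ into dyadic cells, each with a counter. Initially there is one cell, with counter zero.

On receiving a price $p\ge0$:

1. If $p\ge1$, output the null configuration and end the round.
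2. Let $[q_0,q_1)$ be the cell containing $p$. Set $w=q_1-q_0$ and $\beta=(p-q_0)/w$.
3. For $i=0,1$, take the oldest available copy at $q_i$, creating one if necessary. Let $x^i$ be the size of its proposal.
4. Execute proposal 1 with probability $\beta$, and proposal 0 otherwise. The observation will go to the copy whose proposal was executed.
5. Add $\ell=\beta(1-\beta)\,w\,[x^0-x^1]^+$ to the cell's counter. If the counter is now at least $4dR$, replace the cell by its two halves, with counters zero.

**Theorem 1.** *Run APR for $N\le T$ rounds. Each price $p_e$ may depend arbitrarily on the past. Suppose that at most $d-1$ observations are outstanding at the start of any round. Then, for every fixed $(u^*,y^*)\in Z$, the output configurations $\alpha_e$ satisfy*

$$\mathbb E\sum_{e=1}^N\Big[(u^*-p_ey^*)-\big(f(\alpha_e)-p_ex(\alpha_e)\big)\Big]\le500\,dR\ln(4T)+\frac{3RN}{n}.$$

APR may create many more than $\log T$ copies. The proof shows that the extra copies are paid for by profit that the fixed comparator misses. This missed profit is

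$$G(q)=g(q)-(u^*-qy^*)\ge0.$$

Call a dyadic cell $[q_0,q_1)$ of width $w$ *regular* if

$$G(q_0-w)-G(q_0)\le\tfrac12\big(G(q_0)+\tfrac1T\big)\quad\text{and}\quad G(q_1+w)-G(q_1)\le\tfrac12\big(G(q_1)+\tfrac1T\big). \tag{2}$$

Convexity forces almost every cell to be regular. The next lemma is proved in Appendix B.

**Lemma 1.** *Counting all widths together, at most $48\ln(4T)$ dyadic cells in $[0,1)$ are not regular.*

**Proof of Theorem 1.** A round with $p_e\ge1$ contributes $u^*-p_ey^*\le0$, so we omit such rounds.

*Step 1: one round.* Let proposal $i$ have utility $u^i$, size $x^i$ and gap $r^i$ at price $q_i$. Then

$$(u^*-py^*)-(u^i-px^i)=r^i-G(q_i)+(q_i-p)(y^*-x^i).$$

Average this identity over the coin in line 4 of Algorithm 1. The rounded price has mean $p$, so the last term averages to $\beta(1-\beta)w(x^0-x^1)\le\ell$. Put

$$\bar r=(1-\beta)r^0+\beta r^1,\qquad\bar G=(1-\beta)G(q_0)+\beta G(q_1).$$

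Let $\mathcal R$, $\mathcal G$ and $\mathcal L$ be the expected sums of $\bar r$, $\bar G$ and $\ell$ over all rounds. The quantity in the theorem is at most

$$\mathcal R+\mathcal L-\mathcal G. \tag{3}$$

*Step 2: the cost of the copies.* Give each copy an independent random tape that generates its internal randomness and its observations. Whatever the timing, its executed proposals form a prefix of an $n$-round run of the fixed-price problem. Its creation and its price are determined before its tape is read. Since gaps are non-negative, its expected total gap, conditional on the history at its creation, is at most $R$.

The quantity $\mathcal R$ equals the expected total gap of all executed proposals. It is therefore at most $R$ times the expected number of copies.

A copy is created at $q$ only if all earlier copies at $q$ are waiting or exhausted. If $N_q$ proposals are executed at $q$, there are thus at most $d+N_q/n$ copies at $q$. The number of cell endpoints is two plus the number of splits, and there are at most $\sum_e\ell_e/(4dR)$ splits. Hence

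$$\mathcal R\le\tfrac14\mathcal L+E_0,\qquad E_0:=2dR+RN/n. \tag{4}$$

*Step 3: the cost of rounding.* Evaluate each proposal at a price one cell width outside the cell. The definition of $g$ gives

$$g(q_0-w)\ge g(q_0)-r^0+wx^0,\qquad g(q_1+w)\ge g(q_1)-r^1-wx^1.$$

Add these inequalities. The affine function $g-G$ cancels, which leaves

$$w(x^0-x^1)\le r^0+r^1+\big[G(q_0-w)-G(q_0)\big]+\big[G(q_1+w)-G(q_1)\big].$$

In a regular cell, (2) and $\beta(1-\beta)\le\min\{\beta,1-\beta\}$ now imply

$$\ell\le\bar r+\tfrac12\bar G+\tfrac1T.$$

Any cell accumulates at most $4dR+1\le5dR$ in its lifetime. Applying this to the cells counted in Lemma 1, we get

$$\mathcal L\le\mathcal R+\tfrac12\mathcal G+E_1,\qquad E_1:=240\,dR\ln(4T)+1. \tag{5}$$

*Step 4: conclusion.* Inequalities (4) and (5) give $\mathcal G\ge\frac32\mathcal L-2E_0-2E_1$. Hence (3) is at most

$$\tfrac54\mathcal L+E_0-\mathcal G\le3E_0+2E_1\le500\,dR\ln(4T)+3RN/n.\qquad\square$$

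### 5.2. The routing component

Divide time into $N=\lfloor T/D\rfloor$ episodes of $D$ slots. Jobs in the remaining slots receive the null configuration. As in [1], a class keeps one configuration throughout an episode and learns from one *sampling job*.

In [1], episodes have length proportional to $K$, because all sampling jobs might choose the same server. We prevent this with a surcharge that grows exponentially in the sampling work already assigned to a server. Exponential prices of this kind come from online routing [7]. Define

$$\phi(X)=\frac1Te^{X/(2C)},\qquad H=2C\ln T+1,\qquad\bar Q=V+CDH,$$

where $V>0$ is a parameter. Let $Q_m^e$ be the workload of server $m$ at the start of episode $e$.

**Algorithm 2: The APR-JCQ policy**

*Input:* $D$, $V$, $n$, $d$, and an $(n,R_k(n))$-learner for each class.

At the start of episode $e$, set $X_m=0$ for every server. Then, for $k=1,\dots,K$ in order:

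1. Choose $m\in S_k$ minimizing $Q_m^e/V+\phi(X_m)$. Call the minimum $p_k(e)$.
2. Give $p_k(e)$ to the APR of class $k$. Let $\alpha_k(e)$ be the output, and let $x_k(e)$ be its size.
3. Add $x_k(e)$ to $X_m$.
4. Send all class-$k$ jobs of this episode to $m$ with configuration $\alpha_k(e)$. The first is the sampling job, and its observation is returned to APR.

Write $X_m(e)$ for the final value of $X_m$ in episode $e$. Write $k\to m$ if class $k$ chose server $m$, and let $s_k(e)$ be the surcharge included in $p_k(e)$.

**Lemma 2.** *In every episode, $X_m(e)\le H$ and*
$$\sum_{k\to m}\lambda_ks_k(e)x_k(e)\ge\mu_m\phi(X_m(e))-C/T. \tag{6}$$
*The workload of a server never exceeds $\bar Q$, even immediately after arrivals.*

**Proof.** A positive size is added to $X_m$ only when $\phi(X_m)<1$, that is, when $X_m<2C\ln T$. This gives $X_m(e)\le H$.

For $x\in[0,1]$ we have $e^{x/(2C)}-1\le x/C$. Therefore $\phi(X)x\ge C[\phi(X+x)-\phi(X)]$. Summing over $k\to m$ and using $\lambda_k\ge1$ and $\mu_m\le C$ gives (6).

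A server receives at most $CDH$ work in an episode, and it receives none if $Q_m^e\ge V$. The last claim follows by induction. □

Inequality (6) is the reason that the cap on sampling work is almost free. The surcharges paid by the policy cover those that the optimal static allocation would pay.

### 5.3. Performance analysis

Assume for now that each class has at most $d-1$ unfinished sampling jobs at the start of any episode. Section 5.4 verifies this for each discipline. Put

$$W_k=500\,dR_k(n)\ln(4T)+3R_k(n)N/n.$$

Let $A_m(e)$ be the work that reaches server $m$ in episode $e$, and let $B_m(e)$ be the service it offers. The decisions of an episode are independent of that episode's arrivals and service. Conditional on these decisions and the past, $A_m(e)$ has mean $D\sum_{k\to m}\lambda_kx_k(e)$ and $B_m(e)$ has mean $D\mu_m$.

#### 5.3.1. Utility regret

Apply Theorem 1 to class $k$ with comparator $(u_k^*,y_k^*)$. Multiplying by $D\lambda_k$ and summing over classes gives

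$$DN\cdot OPT-\mathbb E[U^{\rm all}]\le CD\sum_kW_k+D\,\mathbb E\sum_{e,k}\lambda_kp_k(e)\big(y_k^*-x_k(e)\big). \tag{7}$$

Surcharges only increase within an episode. Thus $p_k(e)\le Q_m^e/V+\phi(X_m(e))$ for every $m\in S_k$, and feasibility in $\mathcal P$ gives

$$\sum_k\lambda_kp_k(e)y_k^*=\sum_{k,m}b_{km}^*p_k(e)\le\sum_m\mu_m\Big(\frac{Q_m^e}V+\phi(X_m(e))\Big).$$

On the other hand, (6) gives

$$\sum_k\lambda_kp_k(e)x_k(e)\ge\sum_m\Big(\frac{Q_m^e}V\sum_{k\to m}\lambda_kx_k(e)+\mu_m\phi(X_m(e))-\frac CT\Big).$$

The terms containing $\phi$ cancel when we substitute these bounds into (7). We obtain

$$DN\cdot OPT-\mathbb E[U^{\rm all}]\le CD\sum_kW_k+MC+\frac1V\,\mathbb E\sum_{e,m}Q_m^e\big(B_m(e)-A_m(e)\big). \tag{8}$$

#### 5.3.2. Queueing regret

We bound the last term of (8) by the usual quadratic drift argument [4]. Since $Q_m^{e+1}\le[Q_m^e-B_m(e)]^++A_m(e)$,

$$(Q_m^{e+1})^2\le(Q_m^e)^2+A_m(e)^2+B_m(e)^2-2Q_m^e\big(B_m(e)-A_m(e)\big).$$

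By Lemma 2, $A_m(e)\le CDH$ and $\sum_eA_m(e)\le CT+\bar Q$. Also $B_m(e)\le CD$. Summing over episodes from the empty initial queue yields

$$\sum_eQ_m^e\big(B_m(e)-A_m(e)\big)\le\tfrac12\big[CDH(CT+\bar Q)+C^2DT\big]. \tag{9}$$

The slots after the last episode contribute at most $D\cdot OPT\le DMC$. The backlog term in Proposition 1 is at most $M(\bar Q+1)$. Together with (8) and (9), these bounds prove the following.

**Proposition 2.** *If each class has at most $d-1$ unfinished sampling jobs at the start of every episode, APR-JCQ has regret at most*

$$CD\sum_kW_k+O\!\left(M\Big[V+DH+\frac{DH(T+DH)}V\Big]\right).$$

### 5.4. Dealing with feedback delay

We first consider priority service, with the sampling jobs marked. This gives our main result.

**Theorem 2 (Separation).** *Under priority service, run APR-JCQ with*
$$D=\lceil C(H+1)\rceil,\qquad V=\sqrt T\ln T,\qquad n=\lceil T/\ln^2T\rceil,\qquad d=1.$$
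*On every network satisfying the assumptions of Section 2,*

$$\mathrm{Reg}(\pi,T)=O\Big(\ln^2T\sum_{k=1}^KR_k(n)+M\sqrt T\ln T\Big).$$

**Proof.** Suppose that no sampling job is left when an episode starts. A server must finish at most one unit of a job already in service, followed by at most $H$ units of sampling work. It offers at least $D/C\ge H+1$ units during the episode.

By induction, every sampling job finishes within its own episode. Proposition 2 therefore applies with $d=1$. Since $D\ge\ln T$, we have $N/n\le\ln T$ and hence $W_k=O(R_k(n)\ln T)$. Substituting $D,H=O(\ln T)$ gives the result. □

The examples of Section 4 can now be inserted without further queueing analysis.

**Corollary 1.** *With priority service and bounded, zero-mean observation noise, the following regrets are achievable.*

| Utility of each class | Regret |
|---|---|
| Concave in size, as in [1] | $\tilde O((K+M)\sqrt T)$ |
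| Non-decreasing in size, satisfying (1) | $\tilde O(KT^{2/3}+M\sqrt T)$ |
| Concave in $j$ settings, as in Section 4 | $\tilde O((\mathrm{poly}(j)K+M)\sqrt T)$ |

Classes of different kinds may share a network. A class that is hard to learn adds its own term to the bound and does not enlarge the terms of the others.

Under FCFS, sampling jobs wait behind the entire backlog. The same policy still applies with different parameters.

**Theorem 3.** *Let $\bar R=\sum_kR_k(T)$. Under FCFS, run APR-JCQ with $D=1$, $V=\sqrt{MT/(M+\bar R)}$, $n=T$ and $d=\lceil C\bar Q\rceil$. Then*

$$\mathrm{Reg}(\pi,T)=O\Big(\sqrt{MT(M+\bar R)}\,\ln^2T\Big).$$

**Proof.** Put $\Gamma=\sqrt{MT(M+\bar R)}$. If $\bar R>MT$, the trivial bound $T\cdot OPT\le CMT\le C\Gamma$ suffices. Assume therefore that $\bar R\le MT$.

By Lemma 2, every job completes within $d$ slots, counting its arrival slot. Proposition 2 applies with $d=O(V+\ln T)$ and bounds the regret by

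$$O\big((V+\ln T)\bar R\ln T+MV+M\ln T+MT\ln T/V\big).$$

Each of $V\bar R$, $\bar R$, $MV$, $M$ and $MT/V$ is at most $\Gamma$. □

**Remarks.**

- **Information.** Scheduler $k$ uses the policy parameters, its own regret bound, and the pairs $(Q_m^e,X_m)$ at its own servers. Only the learner copies read observations. No arrival or service rate is estimated.
- **Computation.** In each episode, a scheduler compares $|S_k|$ prices, locates one cell, and requests at most two proposals.

## 6. Lower bounds

### 6.1. The sum over classes is necessary

For a family $\mathcal F$ of instances, let $R^*(\mathcal F,q,T)$ be the minimax expected total gap in the $T$-round problem at price $q$.

**Theorem 4.** *Take any finite families $\mathcal F_1,\dots,\mathcal F_K$ and prices $q_1,\dots,q_K\in[0,1]$. There is a network with $C=1$ consisting of these $K$ classes, $K$ further classes with known utilities, and $K$ servers, with the following property. Under either discipline, every admissible policy has regret at least $\sum_kR^*(\mathcal F_k,q_k,T)$ for some choice of instances.*

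The proof is in Appendix A.1. For infinite families, the theorem applies to any finite subfamilies.

Conversely, Theorem 2 may be used with $R_k(n)=1+\sup_qR^*(\mathcal F_k,q,T)$. For finite families, the sum of the worst-price minimax regrets thus determines the worst-case network regret, up to a factor $O(\ln^2T)$ and an additive $\tilde O(K+M\sqrt T)$.

### 6.2. Priority is necessary

**Theorem 5.** *For every $1\le R\le T$, there is a finite family of instances, with noiseless utility observations, that has a common $(T,R)$-learner and the following property. For every $M$, there is a network with $C=2$, $M$ servers and $M$ classes from this family, on which every admissible FCFS policy has worst-case regret at least*

$$M\left(\frac{\sqrt{RT}}{96\ln(1+T)}-2\sqrt T\right).$$

*The bound holds even if the benchmark policy must also use FCFS.*

The proof is in Appendix A.2. Learning in this family requires a long chain of experiments, each depending on the result of the previous one. Under FCFS, such a chain requires a short queue, and keeping the queue short requires discarding valuable jobs.

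Take $M=1$ and $R=\sqrt T$. The same instances then admit regret $\tilde O(\sqrt T)$ with priority and have minimax regret $\tilde\Theta(T^{3/4})$ under FCFS. The family depends on $T$ and is not concave, so this is not a lower bound for concave utilities.

## 7. Related works

### 7.1. Zeroth-order and decomposable optimization

The closest work is [1], from which we take the model, the static benchmark and the use of prioritized sampling jobs. Its regret inherits the dimension dependence of a $K$-dimensional convex bandit algorithm and a further factor $\sqrt K$ from the episode length. General convex bandits are now known to be harder in their dimension dependence than linear bandits [10], which is another reason to avoid a joint learning problem.

Dong et al. [11] minimize a sum of convex functions with a number of subgradient queries nearly linear in the sum of their dimensions. Theorem 2 has a similar additive form. Their setting is offline and uses exact subgradients, whereas our experiments consume capacity and return through queues.

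### 7.2. Bandits with knapsacks

Immorlica et al. [12], Castiglioni et al. [13] and Slivkins et al. [14] give modular Lagrangian reductions for learning under long-term constraints. These reductions require a primal algorithm that already has low regret while the multipliers change. Such an algorithm is obtained from adversarial bandit methods or from an online regression oracle. For a scalar price, Theorem 1 derives this property in expectation from a fixed-price stochastic guarantee.

Adaptive partitions are familiar from contextual bandits [18]. Opening a resource when the loss it would save matches its cost is familiar from online facility location [19]. The additional ingredient in our analysis is the use of the comparator's missed profit $G$ to pay for all but $O(\log T)$ cells.

### 7.3. Network utility maximization and learning in queues

Decomposition by prices is due to Kelly et al. [3], and queue-based prices are developed in [4]. Learning has been combined with queue control for particular models, including uncertain assignment payoffs [15,16] and two-sided markets [17].

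Our pools of copies follow the parallel-instance methods of [5,6]. In [5], Fu and Modiano obtain $\tilde O(T^{3/4})$ regret for concave utilities with noiseless FCFS feedback, and ask whether queueing delay makes learning inherently harder. Theorems 2, 3 and 5 answer the corresponding question for general utility families in bipartite networks. The hidden chain used for Theorem 5 is a standard device in lower bounds for parallel optimization [9].

## 8. Conclusion

With two priority levels, elastic job scheduling reduces to independent fixed-price learning problems. The reduction loses a factor $O(\log^2T)$ and adds $O(\sqrt T\log T)$ per server, whatever the topology and the shape of the utilities. Under FCFS, the worst-case loss is polynomial in $T$, and we have identified its order.

Our policy needs a regret bound for each learner, and each job uses one server and has a known scalar size. It would be useful to remove the need for the regret bounds. Another question is whether prices alone can coordinate learners whose jobs trade off several resources.

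## Appendix A. Proof of theorems

### A.1. Proof of Theorem 4

Server $k$ has constant rate $1$. It serves class $k$ and a companion class whose configurations are sizes $x\in[0,1]$, with known utility $q_kx$. Every class has one arrival per slot.

An informed policy can pair a configuration $\alpha$ with a companion job of size $1-x(\alpha)$, so that both finish in their arrival slot. The benchmark is therefore at least $T\sum_k(g_k(q_k)+q_k)$.

Under any policy, server $k$ completes at most $T$ units of work. Its utility is thus at most $q_kT+\sum(f_k(\alpha)-q_kx(\alpha))$, where the sum runs over completed class-$k$ jobs. Hence the regret is at least $\sum_k\Delta_k$, where

$$\Delta_k=Tg_k(q_k)-\mathbb E\sum_{\text{completed class-}k\text{ jobs}}\big(f_k(\alpha)-q_kx(\alpha)\big).$$

The regret vectors of randomized fixed-price algorithms form a bounded convex subset of $\mathbb R^{\mathcal F_k}$. By the finite-dimensional minimax theorem, there is a prior on $\mathcal F_k$ under which every algorithm has average regret at least $R^*(\mathcal F_k,q_k,T)$. Draw the instances independently from these priors.

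Construct a fixed-price algorithm for class $k$ as follows. It samples the other instances and simulates the network. Whenever a class-$k$ job completes, it plays that job's configuration and passes the observation to the simulation. At the end, it plays null until it has used $T$ rounds.

Its average regret equals the average of $\Delta_k$, which is therefore at least $R^*(\mathcal F_k,q_k,T)$. Summing over $k$ proves the theorem. □

### A.2. Proof of Theorem 5

We prove the bound for $M=1$, on average over a random instance. For general $M$, take disjoint systems with independent instances. From the viewpoint of one system, the others are internal randomness of the policy, so the bounds add.

*The family.* One job arrives per slot, and $c(t)$ is uniform on $\{1/2,3/2\}$. Put $J=\lceil2\sqrt{RT}\rceil$ and $\varepsilon=R/J\le1/2$.

The non-null configurations are the strings $\alpha\in\{0,\dots,4T\}^J$, all of size $1$. An instance is a string $\sigma\in\{1,\dots,4T\}^J$, which we draw uniformly. Let $l(\alpha)$ be the length of the longest common prefix of $\alpha$ and $\sigma$. Define

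$$f(\sigma)=\tfrac12+\varepsilon,\qquad f(\alpha)=\tfrac12+\frac{\varepsilon}{8T}\,\sigma_{l(\alpha)+1}\quad(\alpha\ne\sigma).$$

Utilities are observed exactly, and $OPT=\frac12+\varepsilon$.

At a price $q\ge\frac12+\varepsilon$, null is optimal. At a lower price, a learner plays the known prefix of $\sigma$ padded with zeros, which reveals the next symbol. It knows $\sigma$ after $J$ rounds, each with gap at most $\varepsilon$. This is a $(T,R)$-learner.

*Step 1: finding $\sigma$ requires a long chain.* Define the *depth* of a non-null job as one plus the largest depth of a non-null job completed before its arrival slot. The maximum of the empty set is zero.

Consider a modified system in which a job of depth $i\le J$ returns

$$\tfrac12+\frac{\varepsilon}{8T}\,\sigma_{\min\{l(\alpha),\,i-1\}+1},$$

while deeper jobs return their true utility. The displayed value depends only on $\alpha$ and $\sigma_1,\dots,\sigma_i$.

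When a job of depth $i\le J$ is configured, all earlier informative observations come from depths below $i$. Conditional on the history, $\sigma_i$ is therefore uniform, and $\alpha_i=\sigma_i$ has probability at most $1/(4T)$.

With probability at least $3/4$, no job makes such a match. On that event the modified and true systems coincide, and only jobs of depth greater than $J$ can use $\sigma$.

*Step 2: a long chain requires short queues.* Let

$$Y=\sum_{t=1}^T\frac1{1+Q(t)}.$$

Under FCFS, a non-null job arriving in slot $t$ stays for at least $\tau=\lceil\frac23(1+Q(t))\rceil$ slots. The workload grows by at most $1/2$ per slot. Hence $1+Q(t')\le\frac43(1+Q(t))$ for $t\le t'<t+\tau$, and these slots contribute at least $1/2$ to $Y$.

A job of depth greater than $J$ is preceded by $J$ completed jobs whose stays are disjoint. Its existence therefore implies $Y\ge J/2$.

*Step 3: short queues cost utility.* Let $\delta_t$ indicate that the job in slot $t$ is null, and put $\xi_t=1-c(t)$. Then

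$$Q(t+1)=[Q(t)+\xi_t-\delta_t]^+,$$

and every workload is a multiple of $1/2$ in $[0,T]$.

Let $\psi(y)=\int_0^y\ln(1+s)\,ds$, so that $\psi''(y)=1/(1+y)$. By Taylor's theorem, $\mathbb E\,\psi([y+\xi_t]^+)-\psi(y)$ is at least $1/(8(y+3/2))$ for $y\ge1/2$, and at least $1/24$ for $y=0$. In both cases it is at least $1/(24(1+y))$.

Since $0\le\psi'\le\ln(1+T)$ on $[0,T]$,

$$\mathbb E\big[\psi(Q(t+1))-\psi(Q(t))\big]\ge\mathbb E\Big[\frac1{24(1+Q(t))}-\delta_t\ln(1+T)\Big].$$

Let $F$ be the number of jobs that are null or unfinished. Then $F\ge Q(T+1)+\sum_t\delta_t$. Summing the last display and using $\psi(y)\le y\ln(1+T)$ gives

$$\mathbb E[Y]\le24\ln(1+T)\,\mathbb E[F]. \tag{A.1}$$

*Step 4: conclusion.* The shortfall $T\cdot OPT-U(\pi,T)$ is always at least $F/2$. If $\sigma$ is never used, it is also at least $\varepsilon T/2$.

- If $\mathbb P(Y\ge J/2)\ge1/2$, then (A.1) makes the expected shortfall at least $J/(192\ln(1+T))$.
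- Otherwise, Steps 1 and 2 show that $\sigma$ is never used with probability at least $1/4$. Since $J\le3\sqrt{RT}$, the expected shortfall is at least $\varepsilon T/8\ge\sqrt{RT}/24$.

In both cases the expected shortfall is at least $\sqrt{RT}/(96\ln(1+T))$.

Finally, consider the informed FCFS policy that always uses $\sigma$. Its final workload has the law of the maximum of a $T$-step random walk with steps $\pm1/2$. Doob's $L^2$ inequality gives $\mathbb E[Q(T+1)]\le\sqrt T$. This policy's expected shortfall is therefore at most $\sqrt T+1\le2\sqrt T$. Subtracting proves the theorem. □

## Appendix B. Proof of Lemma 1

On $[-1,2]$, the function $G$ is convex and $1$-Lipschitz, with values in $[0,3]$. Let $G'$ be its right derivative, and define

$$\tilde G=G+\frac1T,\qquad h=\frac{|G'|+1/T}{\tilde G}.$$

The numerator and denominator of $h$ take values in $[1/T,4]$. Each is first non-increasing and then non-decreasing. The logarithm of each thus has total variation at most $2\ln(4T)$. It follows that

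$$\mathrm{TV}(\ln h)\le4\ln(4T),\qquad\int_0^1h\le\mathrm{TV}(\ln\tilde G)+1\le3\ln(4T). \tag{B.1}$$

For a cell $I=[q_0,q_1)$ of width $w$, put $I^+=[q_0-w,q_1+w]\subseteq[-1,2]$. We have $|(\ln\tilde G)'|\le h$. If $h\le2/(5w)$ throughout $I^+$, then $\tilde G$ changes by a factor at most $e^{2/5}<3/2$ over any distance $w$ in $I^+$. This implies (2).

Every irregular cell therefore has a point of $I^+$ where $h>2/(5w)$. We divide these cells into two types.

*Type 1: $h\le1/(5w)$ somewhere on $I^+$.* Let $h_w$ be $h$ clipped to the range $[1/(5w),2/(5w)]$. The variation of $\ln h_w$ on $I^+$ is at least $\ln2$.

For a fixed width, the intervals $I^+$ split into three families, each with disjoint interiors. There are thus at most $3\,\mathrm{TV}(\ln h_w)/\ln2$ cells of this type and width.

The clipping ranges for different dyadic widths have disjoint interiors, so $\sum_w\mathrm{TV}(\ln h_w)\le\mathrm{TV}(\ln h)$. By (B.1), there are at most $12\ln(4T)/\ln2\le18\ln(4T)$ cells of type 1.

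*Type 2: $h>1/(5w)$ throughout $I^+$.* Each such cell contributes $1=\int_Iw^{-1}\,dq$ to the count. Summing a geometric series over dyadic widths bounds their number by

$$\int_0^1\sum_{w:\;1/w<5h(q)}\frac1w\,dq\le10\int_0^1h\le30\ln(4T).$$

Adding the two counts proves the lemma. □
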